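# How Far a Symmetric Multicommodity Flow Network Can Be Thinned

Claude

*Autonomous unpublished manuscript*

**Abstract**—Aggregating flows by destination, as in the GPU method of Zhang and Boyd, leaves $nm$ variables in the all-pairs multicommodity flow problem with $n$ nodes and $m$ edges. We ask how far this number can be reduced by deleting edges and resetting capacities, if the routable traffic may shrink by a factor $\alpha$ but may not grow. For networks with symmetric capacities, we show that the worst-case number of variables is $\Theta(n^3)$ for $\alpha<9$, $\Theta(n^{5/2})$ for $9<\alpha<25$, and $\Theta(n^{7/3})$ for $25<\alpha<49$. In general, for fixed $\alpha$ strictly between $(2k-1)^2$ and $(2k+1)^2$, the number of edges needed is $O(n^{1+1/k})$. It is within a factor $O(\log^2 n)$ of the largest size of an $n$-node graph with no cycle of length at most $2k$. The upper bounds are attained by random sampling and do not depend on the range of the capacities. We also give weaker lower bounds that apply when new edges or nodes are allowed.

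*Keywords*: multicommodity flows, formulation size, lower bounds, sparsification, girth

## 1. THINNING MULTICOMMODITY FLOW NETWORKS

### 1.1. Network Thinning Problem

We use the multicommodity flow (MCF) model of Zhang and Boyd [1], which comes from [2].

*Network.* A network $G$ is a strongly connected directed graph on a set $V$ of $n\geqslant 2$ nodes. It has $m$ edges, with capacities $c_e>0$, and no loops or parallel edges. It is *symmetric* if every edge has a reverse edge of the same capacity. We then call the pair a *link* and view $G$ as an undirected graph.

*Routable traffic.* For $i\ne j$, let $T_{ij}\geqslant 0$ be the traffic from node $j$ to node $i$. We write $\mathcal P(G)$ for the polytope of traffic matrices that can be routed within the capacities. The MCF problem is to maximize a concave increasing utility $U(T)$ over $\mathcal P(G)$. In [1] this polytope is described with one flow variable per destination and edge. These $nm$ variables govern both the memory use and the cost of an iteration.

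*Surrogate networks.* One way to shrink the problem, with no change to the solver, is to run it on a network with fewer edges. We call $H$ a *surrogate* of $G$ with *ratio* $\alpha\geqslant 1$ if

$$\mathcal P(H)\subseteq\mathcal P(G)\subseteq\alpha\mathcal P(H). \tag{1}$$

Our main case is a *subnetwork*, which has the same nodes, a subset of the edges, and arbitrary new capacities. We also consider surrogates with new edges, and surrogates with auxiliary nodes that only relay traffic. A surrogate with $M$ edges gives a problem with $nM$ variables.

*Utility loss.* Consider the weighted log utility $U(T)=\sum w_{ij}\log T_{ij}$, with positive weights summing to one. Under (1), the optimal traffic of $H$ is routable in $G$ and is suboptimal by at most $\log\alpha$.

This guarantee, for all weights, also requires the second inclusion in (1). If that inclusion fails, separation gives an entrywise positive $T\in\mathcal P(G)$ and an entrywise positive $Y$ such that $\langle Y,T\rangle=1$ and $\langle Y,T'\rangle<1/\alpha$ for all $T'\in\mathcal P(H)$. With $w_{ij}=Y_{ij}T_{ij}$, Jensen's inequality gives $U(T')-U(T)\leqslant\log\langle Y,T'\rangle<-\log\alpha$.

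*Length criterion.* For edge lengths $\ell\geqslant 0$, let $\mathrm{dist}_\ell$ denote shortest path distance. By the theorem of Iri [3] and Onaga and Kakusho [4], a nonnegative $T$ lies in $a\mathcal P(G)$ if and only if

$$\sum_{i\ne j}T_{ij}\,\mathrm{dist}_\ell(j,i)\leqslant a\sum_e c_e\ell_e\quad\text{for all }\ell\geqslant 0. \tag{2}$$

### 1.2. Main Results

Let $g_k(n)$ be the largest number of links in a simple undirected graph on $n$ nodes with no cycle of length at most $2k$. The Moore bound [5] gives

$$g_k(n)\leqslant n^{1+1/k}. \tag{3}$$

This is sharp up to a constant for $k=1,2,3,5$, and the Erdős girth conjecture asserts the same for every $k$; see [6].

Let $m(n,\alpha)$ be the smallest $M$ such that every symmetric network on $n$ nodes has a subnetwork with ratio $\alpha$ and at most $M$ edges.

**Theorem 1.** *Fix an integer $k\geqslant 1$ and a ratio $\alpha$ with $(2k-1)^2<\alpha<(2k+1)^2$. There are constants $C_1,C_2>0$, depending only on $\alpha$, such that*

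$$C_1\,g_k(n)\leqslant m(n,\alpha)\leqslant C_2\min\{n^{1+1/k},\ g_k(n)\log^2 n\}.$$

The known values of $g_k$ give the following worst-case sizes. They do not rely on any conjecture.

| ratio | edges | variables |
|---|---|---|
| $1<\alpha<9$ | $\Theta(n^2)$ | $\Theta(n^3)$ |
| $9<\alpha<25$ | $\Theta(n^{3/2})$ | $\Theta(n^{5/2})$ |
| $25<\alpha<49$ | $\Theta(n^{4/3})$ | $\Theta(n^{7/3})$ |
| $81<\alpha<121$ | $\Theta(n^{6/5})$ | $\Theta(n^{11/5})$ |

The next result limits what more general surrogates can achieve.

**Theorem 2.** *Fix an integer $k\geqslant 1$, a ratio $\alpha$, and $\eta>0$, and let $n$ be sufficiently large.*

*(a) If $\alpha<(k+1)^2$, there is a symmetric network on $n$ nodes for which every surrogate with ratio $\alpha$ on the same nodes has at least $n^{1+1/k-\eta}$ edges.*

*(b) If $\alpha<2k+1$, there is a symmetric network on $n$ nodes for which every surrogate with ratio $\alpha$, with any number of auxiliary nodes, has $\Omega(g_k(n)/\log n)$ edges.*

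Thus, without auxiliary nodes, the worst-case number of variables for symmetric networks at a fixed ratio $\alpha$ is $n^{2+\Theta(1/\sqrt\alpha)}$, whether or not new edges are allowed.

### 1.3. Related Work

*Cut sparsifiers and oblivious routing.* Benczúr and Karger [7] showed that sampling $O(n\log n)$ links approximately preserves all cuts, and $O(n)$ links suffice by [8]. Passing from cuts to multicommodity flows loses a factor $O(\log n)$ in each inclusion of (1) [9], so these subnetworks have ratio $O(\log^2 n)$. Räcke's oblivious routing [10] gives a formulation with $O(n^2)$ variables and ratio $O(\log n)$. Neither guarantee gives a constant ratio.

*Average distances.* The closest earlier result we know is due to Barhum, Goldreich, and Shraibman [11]. They show that a fixed set of $n^{1+\Theta(1/\alpha)}$ pairs is necessary and sufficient to estimate the average distance of every $n$-point metric within a factor $\alpha$. This corresponds to our problem for a single network, the complete one with equal capacities. Our results cover all symmetric networks, and show that the worst-case exponent is different.

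*Spanners.* Distances can be preserved within a factor $2k-1$ using $g_k(n)$ links [12]. Graphs without short cycles give the matching lower bound, and a counting argument extends it to arbitrary data structures [13]. We use the greedy construction of [12] in our analysis, and Theorem 2(b) adapts the counting argument. A spanner is built for one length function, while by (2) a surrogate must work for all of them at once.

*Other flow sparsifiers.* Vertex sparsifiers [14, 15] remove nodes that are not terminals, whereas here every node is a terminal. Flow emulators [16] and low-congestion spanners [17] control path lengths as well as congestion, with a loss in congestion that grows with $n$.

### 1.4. Contribution

The lower bound in Theorem 1 comes from observing that a thinned network pays for detours twice, once in each inclusion of (1). Most of our work goes into showing that nothing more has to be paid. We know of no earlier result that gives every symmetric network a surrogate with constant ratio and $O(n^{2-\delta})$ edges for some $\delta>0$.

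The sampling rule is that of [7], with more samples, and the new part is its analysis for arbitrary metrics. We combine spanners with tree packings, which Karger [18] used to enumerate cuts. The double sampling argument of Vapnik and Chervonenkis [19] then removes the logarithmic factor that a direct union bound would leave.

### 1.5. Outline

We prove the lower bounds in §2 and the upper bounds in §3. Remaining questions are listed in §4. Appendix A proves the facts from [7] that we need.

## 2. LOWER BOUNDS

For a network $G$ on $V$, let $T^G$ be the traffic that sends $c_e$ from the tail to the head of each edge $e$. Clearly $T^G\in\mathcal P(G)$.

### 2.1. Subnetworks

*A bound for every network.* Let $h\geqslant 2$, and suppose the simple undirected graph underlying $G$ has no cycle of length at most $h$. Then every path from the tail to the head of an edge, other than the edge itself, has at least $h$ edges.

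Let $H$ be a subnetwork with ratio $\alpha$. Write $C$ and $W$ for the total capacities of $G$ and $H$. Write $\delta C$ for the total capacity, in $G$, of the edges that $H$ retains.

First give every edge of $H$ length one. Since $T^G\in\alpha\mathcal P(H)$, criterion (2) gives

$$\bigl(\delta+h(1-\delta)\bigr)C\leqslant\alpha W.$$

Next, in $G$, give the retained edges length $h$ and the other edges length one. The distance from the tail to the head of a retained edge is then $h$. Since $T^H\in\mathcal P(G)$,

$$hW\leqslant\bigl(h\delta+1-\delta\bigr)C.$$

Eliminating $W$ yields

$$\delta\geqslant\frac{h^2-\alpha}{(h-1)(h+\alpha)}. \tag{4}$$

This argument does not use symmetry, and $h=2$ is always allowed. For example, on any network, including those tested in [1], a subnetwork with ratio $1.01$ must retain edges that hold more than 99% of the capacity.

*Lower bound in Theorem 1.* Take a graph with $g_k(n)$ links and no cycle of length at most $2k$. Pass to a bipartite subgraph with at least half of the links, and join its components by bridges. The resulting connected graph $G_0$ has $m_0\geqslant g_k(n)/2$ links and no cycle of length at most $2k+1$.

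Give it unit capacities and apply (4) with $h=2k+1$. When $\alpha<(2k+1)^2$, every subnetwork with ratio $\alpha$ retains a fixed positive fraction of the edges. □

### 2.2. New Edges

We prove Theorem 2(a). We may assume $\eta<1/k$. Set

$$\Delta=n^{1/k-\eta/2},\qquad D=n^{1/k-3\eta/4},\qquad r=\lceil 6/\eta\rceil.$$

*A random network.* Include each possible link in $G$ independently with probability $\Delta/n$, and use unit capacities. With probability tending to one, $G$ has the following three properties.

1. It is connected and all degrees are $(1+o(1))\Delta$. Its total capacity is therefore $C=(1+o(1))n\Delta$.
2. No two nodes are joined by $r$ link-disjoint paths of length at most $k$.
3. For every graph $\Gamma$ on $V$ with maximum degree at most $D$, fewer than $t=n\Delta/\log n$ links of $G$ join nodes within distance $k$ in $\Gamma$.

The first property is standard. For the second, the expected number of such paths between two given nodes is at most $k\Delta^k/n=kn^{-k\eta/2}$. The probability of $r$ link-disjoint ones is at most the $r$th power of this number, which is $O(n^{-3})$.

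For the third, a given $\Gamma$ has at most $knD^k$ pairs within distance $k$. The expected number of links among these pairs is $o(t)$, so the Chernoff bound gives a failure probability of at most $2^{-t}$. There are at most $(n+1)^{nD}=2^{o(t)}$ graphs $\Gamma$.

*The two detours.* Fix $G$ with these properties. Suppose $H$ is a surrogate on $V$ with ratio $\alpha$, total capacity $W$, and $M<n^{1+1/k-\eta}$ edges.

By property 2, the paths of length at most $k$ between two given nodes all meet some set of at most $rk$ links, so together they carry at most $2rk$ units. Routing $T^H$ in $G$ therefore requires $(k+1)(W-2rkM)\leqslant C$. Since $M=o(C)$,

$$W\leqslant(1+o(1))\,C/(k+1).$$

Call a node *heavy* if it meets more than $D$ edges of $H$. There are at most $2M/D=o(n)$ heavy nodes. Because $T^H\in\mathcal P(G)$, the capacity of $H$ entering a node is at most the degree of that node in $G$, and so is the capacity leaving it. Hence the edges of $H$ at heavy nodes have total capacity $o(C)$.

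Give these edges length $k+1$ and the other edges of $H$ length one. By property 3, all but $o(C)$ of the edges of $G$ have their ends at distance at least $k+1$ in $H$. Applying (2) to $T^G\in\alpha\mathcal P(H)$ gives

$$(1-o(1))(k+1)C\leqslant\alpha\,(W+o(C)).$$

So $\alpha\geqslant(k+1)^2-o(1)$, a contradiction for large $n$. □

### 2.3. Auxiliary Nodes

We prove Theorem 2(b). Let $h=2k+1$, and let $G_0$ be the graph from §2.1. Fix $\delta>0$ so small that

$$\alpha':=\frac{h(1-2\delta)}{1+h\delta}>\alpha.$$

*Many different networks.* Two random sets of $b=\lceil\delta m_0\rceil$ links share more than $2\delta b$ links with probability $e^{-\Omega(m_0)}$. So there is a family of $e^{\Omega(m_0)}$ sets of $b$ links, any two of which share at most $2\delta b$. For each set $J$ in the family, let $G_J$ have capacity one on $J$ and capacity $\delta^2$ on the other links of $G_0$.

Suppose $\mathcal P(G_J)\subseteq a\mathcal P(G_{J'})$ with $J\ne J'$. Give the links of $J'$ length one and the other links length $h$. Applying (2) to unit traffic in both directions across each link of $J$ gives

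$$h(1-2\delta)b\leqslant a(b+h\delta^2m_0)\leqslant ab(1+h\delta).$$

Hence $a\geqslant\alpha'$.

*Few small surrogates.* Suppose every $G_J$ has a surrogate $H_J$ with ratio $\alpha$ and at most $M$ edges. We may assume $M\leqslant n^2$, and that there are at most $2M$ auxiliary nodes. Every routable traffic has total volume at most $n^2$, so truncating the capacities at $n^2$ does not change $\mathcal P(H_J)$. Then round them up to multiples of $n^{-3}$, and call the result $H_J^+$.

A flow in $H_J^+$ becomes feasible in $H_J$ after we discard path flows of total volume at most $Mn^{-3}\leqslant 1/n$. The discarded traffic lies in $(\delta^2n)^{-1}\mathcal P(G_J)$. It follows that

$$\mathcal P(G_J)\subseteq\alpha\mathcal P(H_J^+)\subseteq\alpha\Bigl(1+\frac1{\delta^2n}\Bigr)\mathcal P(G_J).$$

For large $n$ the last factor is less than $\alpha'$, so the networks $H_J^+$ are all distinct. Up to the names of the auxiliary nodes there are only $n^{O(M)}$ such networks. Therefore $M=\Omega(m_0/\log n)$. □

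## 3. A MATCHING CONSTRUCTION

In this section $G$ is symmetric and $e$ denotes a link. Metrics may vanish on distinct nodes. For a metric $d$ on $V$, we write $d(e)$ for the distance between the ends of $e$, and $c(d)=\sum_e c_e d(e)$.

### 3.1. Reduction to Metrics

Let $G$ and $G'$ be symmetric networks on $V$ with capacities $c$ and $c'$. We claim that

$$c'(d)\leqslant a\,c(d)\ \text{ for all metrics } d\quad\Longrightarrow\quad\mathcal P(G')\subseteq a\mathcal P(G). \tag{5}$$

Fix lengths $\ell$ on the directed edges of $G$. Then $d(u,v)=\mathrm{dist}_\ell(u,v)+\mathrm{dist}_\ell(v,u)$ is a metric. Give each edge $(u,v)$ of $G'$ the length $\mathrm{dist}_\ell(u,v)$. For $T\in\mathcal P(G')$, the triangle inequality and (2) give

$$\sum_{i\ne j}T_{ij}\,\mathrm{dist}_\ell(j,i)\leqslant c'(d)\leqslant a\,c(d).$$

The last term is at most the right side of (2) for $G$, which proves (5).

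### 3.2. Link Strengths

For $S\subseteq V$ with $|S|\geqslant 2$, let $\lambda(S)$ be the minimum cut capacity of the subgraph induced by $S$. Following [7], the *strength* of a link is $\kappa_e=\max_{S\supseteq e}\lambda(S)$. Strengths can be found by recursive minimum cut computations. Set

$$z_e=c_e/\kappa_e,\qquad Z=\sum_e z_e,\qquad z_S(d)=\sum_{e\subseteq S}z_e d(e).$$

We use the following facts from [7], which are proved in Appendix A. There is a family of at most $n-1$ node sets, called *strong components*, with coefficients $\mu_S>0$, such that

(i) $\sum_{S\supseteq e}\mu_S=\kappa_e$ for every link $e$;

(ii) every cut of the subgraph induced by a strong component has $z$-weight at least one;

(iii) $Z\leqslant n-1$.

### 3.3. Algorithm

**Algorithm 3.1.** Thinning by strength sampling

**given** a symmetric network $G$, an integer $k\geqslant 1$, $\epsilon\in(0,1/6]$, and a sample size $M$.

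1. *Sample.* Draw links $e_1,\ldots,e_M$ independently, choosing $e$ with probability $z_e/Z$.
2. *Reweight.* Set $\hat z_e=(Z/M)\,|\{i: e_i=e\}|$ and $\hat c_e=\kappa_e\hat z_e$.
3. *Scale.* Return the sampled links with capacities $\hat c_e/a$, where $a=(2k-1)(1+12\epsilon)$.

**Theorem 3.** *If $M\geqslant 4000\,k^3\epsilon^{-4}n^{1+1/k}$, then with probability at least $1-1/n$, Algorithm 3.1 returns a subnetwork of the symmetric network $G$ with ratio $(2k-1)^2(1+12\epsilon)^2$.*

Define $\hat z_S(d)$ in the same way as $z_S(d)$. We will show that, with probability at least $1-1/n$,

$$z_S(d)/a\leqslant\hat z_S(d)\leqslant a\,z_S(d)\quad\text{for all strong components } S \text{ and all metrics } d. \tag{6}$$

This proves the theorem. Indeed, multiplying by $\mu_S$ and summing gives $c(d)/a\leqslant\hat c(d)\leqslant a\,c(d)$, by (i). Taking $d$ to be a cut metric shows that the output is connected. Then (5), used in both directions, gives (1) with ratio $a^2$.

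*Notation.* Put

$$s=2k-1,\qquad q=\frac1{2k},\qquad R=\frac{M}{n^{1+1/k}},\qquad\Lambda=\log(15R)+20k.$$

At $R=4000k^3\epsilon^{-4}$ we have $\Lambda\leqslant 39k/\epsilon$. Since $R/\Lambda$ increases with $R$, our assumption on $M$ implies

$$R\geqslant 96\,k^2\Lambda/\epsilon^3. \tag{7}$$

For the analysis we draw a second, independent sample $e_1',\ldots,e_M'$, with weights $\hat z'$. From now on a link is *sampled* if it occurs in either sample.

### 3.4. Test Sets

We approximate the sets $\{e: d(e)>\theta\}$ by sets from a small family that does not depend on $d$.

*Orderings.* We use the fractional form of the Tutte–Nash-Williams theorem [20, Chaps. 50–51]: if every cut of a graph has $z$-weight at least one, then $2z$ dominates a convex combination of incidence vectors of spanning trees. By (ii), this applies to each strong component $S$. By Carathéodory's theorem, at most $n^2$ trees are needed. Fix these trees, and fix a depth-first ordering of $S$ for each of them.

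For any metric $d$, one of the trees has length at most $2z_S(d)$. In its ordering, the distances between consecutive nodes sum to at most

$$\tau=4z_S(d).$$

In particular, $S$ has diameter at most $\tau$.

*Definition.* A *test set of order $N$* is specified by

- a strong component $S$ and one of its fixed orderings,
- a partition of that ordering into $N$ nonempty intervals, called *blocks*, and
- a set $\Gamma$ of at most $g_k(N)$ sampled links inside $S$.

We regard $\Gamma$ as a graph on the blocks. The test set $B$ consists of the links inside $S$ whose end blocks are at distance more than $s$ in this graph. Blocks in different components are at infinite distance.

*Approximation.* Fix $S$, $d$, and $\theta\in(0,\tau)$. We claim that there is a test set $B$, of order

$$N_\theta\leqslant\min\{n,\ 2\tau/(\epsilon\theta)\}, \tag{8}$$

such that every sampled link $e\subseteq S$ satisfies

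$$d(e)>s(1+2\epsilon)\theta\ \Longrightarrow\ e\in B\ \Longrightarrow\ d(e)>\theta. \tag{9}$$

Take an ordering of length at most $\tau$, and let $t_v$ be its length up to node $v$. Group the nodes by the value of $\lfloor t_v/(\epsilon\theta)\rfloor$. This gives at most $1+\tau/(\epsilon\theta)$ blocks, each of diameter at most $\epsilon\theta$, so (8) holds.

Now scan the sampled links $e\subseteq S$ with $d(e)\leqslant\theta$. Add such a link to $\Gamma$ whenever its end blocks are currently at distance more than $s$. The resulting graph on the blocks is simple and has no cycle of length at most $s+1=2k$. Hence $|\Gamma|\leqslant g_k(N_\theta)$.

No scanned link lies in $B$, which is the second implication in (9). If $e\notin B$, its ends are joined by a chain of at most $s$ links of $\Gamma$ and at most $s+1$ steps within blocks. So $d(e)\leqslant s\theta+(s+1)\epsilon\theta\leqslant s(1+2\epsilon)\theta$, which is the first implication.

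*Counting.* Let $x=N^{1+1/k}$, so that $N\leqslant x\leqslant M$. By (3), the number of test sets of order $N$ is at most

$$n^3\left(\frac{\mathrm e n}{N}\right)^N\left(\frac{2\mathrm eM}{x}\right)^x\leqslant n^3\exp\Bigl(x\bigl[\log(15R)+3\log(n/N)\bigr]\Bigr).$$

We have $x\leqslant n^qN^{1+q}$. The inequality $\log y\leqslant 2ky^q$ gives $3x\log(n/N)\leqslant 6k\,n^qN^{1+q}$ and $7\log n\leqslant 14k\,n^q$. The number of test sets of order $N$ is therefore at most $n^{-4}\exp L(N)$, where

$$L(N)=\Lambda\,n^qN^{1+q}.$$

### 3.5. Comparing the Two Samples

*Test sets.* Condition on the unordered pairs $\{e_i,e_i'\}$. This fixes the family of test sets, and the orders within the pairs remain independent and uniform.

For a test set $B$ of order $N$, let $X$ and $X'$ count the draws in $B$ from the first and second samples. The sum $b=X+X'$ is fixed, and $X-X'$ is a sum of at most $b$ independent random signs. The number $u=\epsilon b+L(N)/(2\epsilon)$ satisfies $u^2\geqslant 2bL(N)$. By Hoeffding's inequality, $X-X'>u$ has probability at most $\exp(-L(N))$. Outside this event,

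$$X\leqslant(1+3\epsilon)X'+L(N)/\epsilon. \tag{10}$$

By a union bound, with probability at least $1-n^{-3}$, inequality (10) holds for all test sets of all orders.

*Metrics.* Suppose this is the case, and fix $S$ and $d$. Put $s'=s(1+2\epsilon)$, so $s'\leqslant 4k$. For $0<\theta<\tau$, (9) and (10) give

$$|\{i: e_i\subseteq S,\ d(e_i)>s'\theta\}|\leqslant(1+3\epsilon)\,|\{i: e_i'\subseteq S,\ d(e_i')>\theta\}|+L(N_\theta)/\epsilon.$$

For $\theta\geqslant\tau$ the left side is zero. Integrating over $\theta$ and multiplying by $s'Z/M$, we get

$$\hat z_S(d)\leqslant s'(1+3\epsilon)\,\hat z_S'(d)+\frac{4kn}{\epsilon M}\int_0^\tau L(N_\theta)\,d\theta. \tag{11}$$

By (8), the integral is at most

$$\Lambda n^q\int_0^\infty\min\Bigl\{n,\frac{2\tau}{\epsilon\theta}\Bigr\}^{1+q}d\theta=\frac{2(2k+1)\Lambda n^{1/k}\tau}{\epsilon}\leqslant\frac{24k\Lambda n^{1/k}}{\epsilon}\,z_S(d).$$

By (7), the last term in (11) is then at most $\epsilon z_S(d)$. Since $\epsilon\leqslant 1/6$, we obtain

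$$\hat z_S(d)\leqslant s(1+6\epsilon)\,\hat z_S'(d)+\epsilon z_S(d). \tag{12}$$

The same argument with the samples exchanged gives

$$\hat z_S'(d)\leqslant s(1+6\epsilon)\,\hat z_S(d)+\epsilon z_S(d). \tag{13}$$

With probability at least $1-2n^{-3}$, both inequalities hold for all $S$ and $d$ simultaneously.

### 3.6. Completing the Proofs

*Proof of Theorem 3.* For fixed $S$ and $d$, the variable $\hat z_S'(d)$ has mean $z_S(d)$. Its variance is at most

$$\frac ZM\sum_{e\subseteq S}z_e d(e)^2\leqslant\frac nM\,\tau z_S(d)=\frac{4n}{M}\,z_S(d)^2.$$

Since $M\geqslant 8n/\epsilon^2$, Chebyshev's inequality shows that

$$|\hat z_S'(d)-z_S(d)|\leqslant\epsilon z_S(d) \tag{14}$$

with probability at least $1/2$. Together, (12)–(14) imply

$$\hat z_S(d)\leqslant s(1+9\epsilon)\,z_S(d),\qquad z_S(d)\leqslant s\,\frac{1+6\epsilon}{1-2\epsilon}\,\hat z_S(d)\leqslant a\,\hat z_S(d).$$

Thus they imply both inequalities in (6) for this $S$ and $d$.

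Now suppose the first sample violates (6), and choose a violating pair $S,d$ as a function of that sample alone. With conditional probability at least $1/2$, the second sample satisfies (14) for this pair. In that case (12) or (13) must fail. Hence (6) fails with probability at most $4n^{-3}\leqslant 1/n$. □

*Upper bounds in Theorem 1.* Choose $\epsilon\in(0,1/6]$ with $a^2\leqslant\alpha$. The output of Algorithm 3.1 has at most $2M$ edges, so Theorem 3 gives $m(n,\alpha)=O(n^{1+1/k})$.

For the other bound, we count the test sets without using (3). Taking disjoint copies of an extremal graph shows that $g_k(N)\leqslant 2Ng_k(n)/n$ for $N\leqslant n$. Also $g_k(n)\geqslant n-1$. There are at most $n^{3+N}(2M+1)^{g_k(N)}$ test sets of order $N$. So (11) remains valid with

$$L(N)=C_3\,N\,\frac{g_k(n)}{n}\log(nM),$$

where $C_3$ is an absolute constant.

By (8), $\int_0^\tau N_\theta\,d\theta\leqslant\tau+(2\tau/\epsilon)\log n$. The last term in (11) is therefore

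$$O\!\left(\frac{k\,g_k(n)\log(nM)\log n}{\epsilon^2M}\right)z_S(d).$$

Take $M=\lceil C_4\,g_k(n)\log^2 n\rceil$, with $C_4$ large enough in terms of $k$ and $\epsilon$. Then this term is at most $\epsilon z_S(d)$, and $M\geqslant 8n/\epsilon^2$. The rest of the proof is unchanged. □

*Unequal capacities.* Suppose every edge has a reverse edge, and the two capacities differ by a factor of at most $\beta$. The test networks of [1] have this property with $\beta=10$. Running Algorithm 3.1 with the smaller capacity on each link gives the same size bounds, with ratio $\beta a^2$.

*Recovering flows.* Solving the MCF problem on the output $H$ gives a traffic matrix that is routable in $G$. To obtain explicit flows, fix one routing of $T^H$ in $G$ and use it to simulate each edge of $H$. This routing serves for all utilities, but finding it is itself a flow problem on $G$.

## 4. CONCLUSION

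In the worst case over symmetric networks, deleting edges cannot reduce the order of the $nm$ variable count unless a ratio of at least 9 is accepted. Past that point the count drops to $n^{5/2}$, and it drops again past 25 and past 49. At the accuracy of about one percent sought in [1], inequality (4) leaves almost nothing to delete on any network. Our upper bounds have large constants, and their purpose is to show that the lower bound is the right one.

Three questions remain open. We do not determine $m(n,\alpha)$ when $\alpha\geqslant 9$ is exactly an odd square. With auxiliary nodes, our bounds leave the exponent between $1+\Omega(1/\alpha)$ and $1+O(1/\sqrt\alpha)$. Finally, our lower bounds concern formulations obtained from a surrogate network, and they do not rule out smaller approximate linear programs of another kind.

## APPENDIX A

*Strong components.* Call $S$ a strong component if $\lambda(S)>0$ and $\lambda(S')<\lambda(S)$ for every $S'\supsetneq S$. In particular, $V$ is one. If $S$ and $S'$ intersect, every cut of $S\cup S'$ splits one of them, so $\lambda(S\cup S')\geqslant\min\{\lambda(S),\lambda(S')\}$. It follows that any two strong components are nested or disjoint. Each has at least two nodes, so there are at most $n-1$ of them.

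*Proof of (i).* Set $\mu_V=\lambda(V)$. For any other strong component, set $\mu_S=\lambda(S)-\lambda(S^+)>0$, where $S^+$ is the smallest strong component that properly contains $S$. A maximal set $S\supseteq e$ with $\lambda(S)=\kappa_e$ is a strong component, and it is the smallest one containing $e$. The sum in (i) therefore telescopes to $\kappa_e$.

*Proof of (ii).* Given a cut of a strong component $S$, let $e$ be a crossing link of greatest strength. The smallest strong component containing $e$ lies in $S$ and is split by the cut. So the crossing links have total capacity at least $\kappa_e$. Each has strength at most $\kappa_e$, so their $z$-weight is at least one.

*Proof of (iii).* Starting from $V$, repeatedly split a part $S$ with at least two nodes along a minimum cut of its induced subgraph. The links that are cut have total capacity $\lambda(S)$, and each has strength at least $\lambda(S)$. Their $z$-weight is thus at most one. After $n-1$ splits every link has been cut.
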